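\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\MLS}{\ensuremath{\mathsf{MLS}}}
\newcommand{\MLSR}{\ensuremath{\mathsf{MLSR}}}
\newcommand{\TR}{\mathsf{R}}
\newcommand{\TA}{\mathsf{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\HF}{\mathsf{HF}}
\newcommand{\rk}{\mathsf{rk}}
\newcommand{\Pow}{\mathscr{P}}
\newcommand{\eps}{\mathrel{\varepsilon}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{A Decidable Model Companion for Multi-Level Syllogistic,\\ with Applications to Interpolation\\ and Non-Disjoint Combination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-Level Syllogistic (\MLS) is the quantifier-free language of pure sets with membership and the Boolean operators. We prove that its universal theory has a model companion, which is complete, $\aleph_0$-categorical, and decidable. Although \MLS{} lacks quantifier-free interpolation, adding rank comparison yields uniform interpolants, computable in exponential time. We derive a Nelson-Oppen theorem for theories that share this enlarged signature and satisfy an analogue of stable infiniteness. We also show that reachability and recurrence are 2-EXPSPACE-complete for transition systems over the von Neumann universe specified in this language. By contrast, once singleton, powerset, general union, general intersection, or ordered or unordered Cartesian product is added to \MLS, there is no decidable model companion, whatever further symbols are allowed.\\[.2cm]
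\textbf{Keywords:} computable set theory, model companion, uniform interpolation, theory combination.
\end{abstract}

\section*{Introduction}

A verification tool needs more from a background theory than a satisfiability test. It has to combine that test with others, project formulae onto some of their variables, and find invariants.

Cantone, De Domenico, and Maugeri \cite{CDM21} took up the first task for pure set theory, where the members of sets are again sets. They proved that Multi-Level Syllogistic (\MLS) is convex, so that it fits the Nelson-Oppen method \cite{NO79} without case splits on equalities, and that its usual extensions are not. That method requires disjoint signatures, so the partner theory cannot say anything about membership or inclusion. They proposed looking for combination methods for set theory that lift this restriction.

We recall the notions through which all three tasks are usually approached.

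A theory is \emph{model complete} if every formula is equivalent in it to an existential one. A \emph{model companion} of a universal theory $T$ is a model complete theory with the same universal consequences as $T$. It is unique when it exists, and it is a \emph{model completion} if it eliminates quantifiers. For example, the model completion of pure equality is the theory of infinite sets. This is why the Nelson-Oppen method asks for \emph{stable infiniteness}, namely that satisfiable quantifier-free formulae have infinite models. Ghilardi \cite{Ghi04} showed that other model completions play the same role for other shared theories.

A theory has \emph{quantifier-free interpolation} if, whenever a conjunction $\varphi(\vec x,\vec z)\wedge\psi(\vec x,\vec w)$ of quantifier-free formulae sharing only $\vec x$ is unsatisfiable, some quantifier-free consequence $\theta(\vec x)$ of $\varphi$ is already inconsistent with $\psi$. A \emph{uniform interpolant}, or \emph{cover}, of $\exists\vec z\,\varphi$ is a quantifier-free $\theta(\vec x)$ such that, for every such $\psi$,
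\[
\varphi\wedge\psi \text{ is satisfiable}\quad\Longleftrightarrow\quad \theta\wedge\psi \text{ is satisfiable}.
\]
A universal theory has a model completion exactly when all covers exist, and then $\exists\vec z\,\varphi$ is equivalent to its cover in the completion \cite{CGGMR21}.

Interpolation for flat sets of urelements is treated in \cite{KMZ06}. For pure sets, the closest earlier result is Hirschfeld's theorem that Zermelo-Fraenkel set theory has a model companion in the signature $\{\in\}$ \cite{Hir75}. Model companions in much richer signatures are studied in \cite{VV24}. The signature of \MLS{} lies between these two cases, and to our knowledge it has not been considered.

\smallskip

In this paper we prove that \MLS{} has a decidable model companion and determine its complexity (Theorem~\ref{thm:main}). Quantifiers can be eliminated at the price of one binary predicate, which compares the lengths of the Ackermann codes of two sets. The same proof gives a model completion for \MLSR, the extension of \MLS{} with rank comparison. From it we obtain covers for \MLSR{} in exponential time, a combination theorem for \emph{stably generic} theories sharing its signature, and decision procedures for the finite and infinite runs of \MLSR{} transition systems. Finally, we show that each non-Boolean operator considered in \cite{CDM21} rules out a decidable model companion, even in a larger signature (Theorem~\ref{thm:limits}).

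Two ingredients have earlier sources. The order defined by membership paths of length two comes from \cite{Hir75}. The amalgamation of anti-lexicographically ordered Boolean algebras, without membership, appears in \cite{KPT05}.

\begin{center}---------------\end{center}

Section~\ref{sec:syntax} presents the two languages and axiomatizes their valid formulae. Section~\ref{sec:main} constructs the model companion and derives the applications. Section~\ref{sec:limits} deals with the non-Boolean operators, and Section~\ref{sec:concl} lists some open questions.

\section{Syntax and semantics of \MLS{} and \MLSR}\label{sec:syntax}

\emph{Terms} are built from variables and $\varnothing$ by $\cup$, $\cap$, and $\setminus$. We use $s\subseteq t$ and the symmetric difference $s\sd t$ as abbreviations. An \emph{\MLS-formula} is built by $\neg,\wedge,\vee$ from atoms $s=t$ and $s\in t$. An \emph{\MLSR-formula} may also contain atoms $s\prec t$, and $s\preceq t$ stands for $\neg(t\prec s)$. The decision problem for \MLS{} was solved in \cite{FOS80}, and ranks were added in \cite{CFMS87}.

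Variables range over the von Neumann universe $\V$, and $s\prec t$ means $\rk(s)<\rk(t)$. On the hereditarily finite sets $\HF$ we also use a second reading of $\prec$. Let $N(a)=\sum_{b\in a}2^{N(b)}$ be the Ackermann code of $a$. In the \emph{Ackermann reading}, $a\prec b$ means that $N(a)$ has fewer binary digits than $N(b)$, where $0$ has no digits.

Let $\TR$ be the universal theory with the following axioms:
\begin{enumerate}[label=(R\arabic*)]
\item the identities of generalized Boolean algebras, that is, those satisfied by $\varnothing,\cup,\cap,\setminus$ on sets;
\item $z\in x\cup y\leftrightarrow z\in x\vee z\in y$, \quad $z\in x\cap y\leftrightarrow z\in x\wedge z\in y$,\\ and $z\in x\setminus y\leftrightarrow z\in x\wedge z\notin y$;
\item $\preceq$ is a total preorder, \quad $x\preceq\varnothing\rightarrow x=\varnothing$, \quad and $x\cup y\preceq z\leftrightarrow x\preceq z\wedge y\preceq z$;
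\item $x\in y\rightarrow x\prec y$.
\end{enumerate}
Let $\TA$ be $\TR$ together with
\begin{enumerate}[label=(R\arabic*),start=5]
\item $x\cap y=\varnothing\wedge x\neq\varnothing\rightarrow x\prec y\vee y\prec x$.
\end{enumerate}
Rank comparison satisfies $\TR$, and the Ackermann reading satisfies $\TA$. By (R3) and (R5), the theory $\TA$ proves
\begin{equation}\label{eq:pos}
x\preceq y\ \longleftrightarrow\ x=\varnothing\ \vee\ x\setminus y\prec y .
\end{equation}

In an abstract model of $\TR$, we write $\eps$ for the interpretation of $\in$. A \emph{height function} is a map $h$ into a linear order with least element $0$, such that $h(\varnothing)=0$ and $b\prec c$ holds exactly when $h(b)<h(c)$.

A model generated by $n$ elements has at most $2^{2^n}$ elements. Hence every formula satisfiable in $\TR$, or in $\TA$, is satisfiable in a finite model. Finite models have a simple description.

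\begin{lemma}\label{lem:finite}
Up to isomorphism, the finite models of $\TR$ are the structures given by:
\begin{enumerate}[label=-]
\item a finite set $Q$ of \emph{places}, whose subsets are the elements of the model;
\item a positive rational height $h(q)$ for each place, extended by $h(b)=\max_{q\in b}h(q)$ and $h(\varnothing)=0$;
\item a map $\pi\colon\Pow(Q)\to Q\cup\{*\}$ with $h(b)<h(\pi b)$ for all $b$, where $h(*)=\infty$.
\end{enumerate}
Here $b\eps c$ means $\pi b\in c$. Such a model satisfies $\TA$ exactly when its places have distinct heights.
\end{lemma}
\begin{proof}
Take the atoms of the algebra as places. By (R2), the set $\{c\mid b\eps c\}$ is either empty or the filter generated by an atom. Let $\pi b$ be $*$ in the first case and that atom in the second. Axioms (R3)--(R5) translate into the stated conditions on heights.
\end{proof}

An extension $B\subseteq C$ of finite models corresponds to a surjection $\rho\colon Q_C\cup\{*\}\to Q_B\cup\{*\}$ with $\rho(*)=*$. Each $b\in B$ is identified with $\rho^{-1}(b)$, and the conditions for being a substructure read
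\begin{equation}\label{eq:ext}
h_B(r)=\max\{h_C(q)\mid \rho q=r\},\qquad \rho(\pi_C b)=\pi_B b\quad(b\in B).
\end{equation}
By density of the rationals, $h_C$ can be chosen to extend any given rational $h_B$.

\begin{lemma}\label{lem:ties}
Every finite model of $\TR$ can be turned into a model of $\TA$ by enlarging $\prec$, without changing $\prec$ on any substructure that already satisfies $\TA$.
\end{lemma}
\begin{proof}
Perturb the heights of the places so that they become distinct and all strict inequalities survive. Suppose that $b$ and $c$ had equal positive heights and lie in a substructure satisfying $\TA$. They have the same highest place in that substructure, so $b\sd c\prec b\cap c$. This inequality survives, and it forces $b$ and $c$ to have equal heights again.
\end{proof}

Next we realize abstract models by actual sets. The infinite case will be needed in Section~\ref{sec:systems}.

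\begin{lemma}\label{lem:real}
Every model $B$ of $\TR$ with an ordinal-valued height function embeds into $\V$ with rank comparison. Every finite model of $\TR$ embeds into $\HF$.
\end{lemma}
\begin{proof}
For $b\neq\varnothing$, the set $\{c\mid c\prec b\}$ is an ideal not containing $b$. Choose a prime filter $F_b$ that contains $b$ and is disjoint from this ideal. Take an ordinal $\nu>0$ so large that there are pairwise distinct sets $j_b$, for $b\neq\varnothing$, with $\rk(j_b)=\nu+2\cdot h(b)$. If $B$ is finite, we take $\nu$ and all heights finite. By recursion on heights, which (R4) permits, put
\[
Mc=\{j_b\mid c\in F_b\}\ \cup\ \{Ma\mid a\eps c\}.
\]
Then $M\varnothing=\emptyset$. If $c\neq\varnothing$, then $j_c\in Mc$, and $c\in F_b$ implies $h(b)\le h(c)$. By induction, therefore,
\[
\rk(Mc)=\nu+2\cdot h(c)+1 .
\]
Thus $M$ preserves and reflects $\prec$, and no $j_b$ is of the form $Ma$.

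If $c\not\subseteq d$, then $j_{c\setminus d}\in Mc\setminus Md$. So $M$ is injective, and $Ma\in Mc$ holds exactly when $a\eps c$. Finally, $M$ preserves the Boolean operations, by (R2) and the primality of the filters.
\end{proof}

\begin{corollary}\label{cor:axioms}
An \MLSR-formula is satisfiable in $\V$ if and only if it is satisfiable in $\TR$. It is satisfiable in $\HF$ under the Ackermann reading if and only if it is satisfiable in $\TA$; indeed, every finite model of $\TA$ embeds into $\HF$ under that reading. For \MLS-formulae, all four conditions coincide.
\end{corollary}
\begin{proof}
The first claim follows from Lemma~\ref{lem:real}.

For the second, apply that lemma to a finite model of $\TA$. Sets of smaller rank have smaller codes, so $b\prec c$ implies $Mb\prec Mc$ in the Ackermann reading. If $b$ and $c$ have equal positive heights, then $b\sd c\prec b\cap c$. In that case $Mb$ and $Mc$ have the same member of largest code, so their codes have equal length.

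The last claim follows from Lemma~\ref{lem:ties}.
\end{proof}

By the \emph{theory of \MLS} we mean the set of universal closures of the \MLS-formulae valid in $\V$.

\section{The model companion of \MLS}\label{sec:main}

We begin with the obstacle that the construction has to overcome.

\begin{example}\label{ex:fail}
The conjunction of
\[
\varphi:\ x\in u\wedge u\in y\qquad\text{and}\qquad \psi:\ y\in v\wedge v\in x
\]
is unsatisfiable, but it has no interpolant in \MLS. Put $a=\{\{\emptyset\}\}$ and $b=\{\{a\}\}$. These sets are nonempty and disjoint, and none of $\emptyset,a,b,a\cup b$ belongs to $a\cup b$. Hence the assignments $(x,y)=(a,b)$ and $(x,y)=(b,a)$ satisfy the same \MLS-formulae in $x,y$. The first extends to a model of $\varphi$, and the second to a model of $\psi$. \qed
\end{example}

\subsubsection*{Proof overview}

The example shows that two models may agree on their common part and still create a membership cycle when merged. We prove that agreement on $\prec$ is enough to prevent this.

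The merged model has to place each element of one model in the Venn diagram of the other. Suppose that a shared set $y$ has height $3$, that the first model gives $y$ a new member $a$ of height $2$, and that the second splits $y$ into parts of heights $1$ and $3$. Then $a$ must go into the higher part. In general, the highest available part is always a safe choice.

We then describe explicitly which finite models can be extended to satisfy a given formula. Together, these two steps yield quantifier elimination in a generic model of $\TR$ or $\TA$. For $\TA$, both $\prec$ and its negation turn out to be existentially definable from the symbols of \MLS, so $\prec$ can be dropped again.

\subsubsection*{Proof details}

Throughout, $T$ stands for either $\TR$ or $\TA$.

\begin{lemma}\label{lem:amalg}
Let $B_1,B_2$ be finite models of $T$ with a common substructure $B_0$. They embed over $B_0$ into a finite model $B$ of $T$ in which their images meet exactly in $B_0$. For $T=\TR$, any two height functions into the same linear order that agree on $B_0$ extend to a height function of $B$ into that order.
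\end{lemma}
\begin{proof}
By Lemma~\ref{lem:ties}, it suffices to treat $\TR$. Fix height functions agreeing on $B_0$, and let $\rho_1,\rho_2$ describe the two extensions. Consider all pairs
\[
(p,q)\in(Q_1\cup\{*\})\times(Q_2\cup\{*\})\quad\text{with}\quad\rho_1p=\rho_2q,
\]
and put $h(p,q)=\min(h(p),h(q))$. The pair $(*,*)$ is the $*$ of $B$, and the other pairs are its places. The two projections will describe the embeddings.

Given $p$, choose a highest $q$ with $\rho_2q=\rho_1p$, and put $\hat p=(p,q)$. By \eqref{eq:ext}, we have $h(q)=h(\rho_1p)\ge h(p)$, so $h(\hat p)=h(p)$. Thus the first projection is surjective and satisfies the height condition in \eqref{eq:ext}. Define $\hat q$ symmetrically; the same then holds for the second projection.

Suppose that $b_1\in B_1$ and $b_2\in B_2$ have the same image. Then $p\in b_1\Leftrightarrow q\in b_2$ for all the pairs above. So $b_1$ and $b_2$ are unions of corresponding fibres of $\rho_1$ and $\rho_2$, not including the fibres over $*$. They are therefore the same element of $B_0$.

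Consequently the following definition is unambiguous:
\[
\pi b=\begin{cases}
(\pi_1b,\pi_2b)&\text{if } b\in B_0,\\
\widehat{\pi_ib}&\text{if } b\in B_i\setminus B_0,\ i=1,2,\\
(*,*)&\text{otherwise.}
\end{cases}
\]
In each case $h(b)<h(\pi b)$, and both projections satisfy the second condition in \eqref{eq:ext}.
\end{proof}

A full description of a model with $n$ generators can have doubly exponential size. The next lemma avoids such descriptions.

\begin{lemma}\label{lem:elim}
From an \MLSR-formula $\varphi(\vec x,\vec z)$ of length $n$, one can compute in time $2^{O(n^2)}$ an \MLSR-formula $\theta(\vec x)$ with the following property. A finite model $B$ of $T$ generated by the values of $\vec x$ satisfies $\theta$ if and only if some finite model of $T$ extending $B$ satisfies $\exists\vec z\,\varphi$.
\end{lemma}
\begin{proof}
We first treat $T=\TR$. Replace each equation $s=t$ by $s\sd t\preceq\varnothing$. Let $t_0=\varnothing,t_1,\dots,t_m$ list all variables and all sides of atoms.

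A \emph{point} is a map $p$ from the variables $\vec x,\vec z$ to $\{0,1\}$. Each term has a Boolean value $t_i(p)$ at $p$. We write $\bar p$ for the restriction of $p$ to $\vec x$. For a nonzero bit vector $a$ over $\vec x$, let $[a]$ be the term for the corresponding Venn region, and let $h[a]$ be its height in $B$. Put $h[0]=\infty$. The places of $B$ are the nonzero $a$ with $h[a]>0$, and the zero vector plays the role of $*$.

A \emph{plan} consists of a total preorder on $t_0,\dots,t_m$ with $t_0$ least, and of points $r_0,\dots,r_m$, such that:
\begin{enumerate}[label=(P\arabic*)]
\item $\varphi$ is true when $\prec$ is read in the preorder and $t_i\in t_j$ is read as $t_j(r_i)=1$;
\item if $t_j(r_i)=1$, then $t_i$ is strictly below $t_j$.
\end{enumerate}
There are $2^{O(n^2)}$ plans. For a given plan, introduce rational unknowns $\eta_0=0,\eta_1,\dots,\eta_m$, required to be ordered as the terms are. Put
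\[
\eta(p)=\min\{\eta_j\mid t_j(p)=1\},
\]
which is $\infty$ only for $p=0$. Call $p$ \emph{admissible} if $\eta(p)>0$. Admissibility, and every comparison among the values $\eta(p)$ and $\eta_i$, depends only on the plan. Consider the following conditions, where $\max\emptyset=0$:
\begin{enumerate}[label=(E\arabic*)]
\item $h[a]\le\max\{\eta(p)\mid\bar p=a\}$, for all $a\neq0$;
\item $\eta_i\le\max\{h[\bar p]\mid t_i(p)=1,\ \eta(p)=\eta_i\}$, for all $i$;
\item $\eta_i<h[\bar r_i]$, for all $i$;
\item whenever $r_i\neq r_j$, some admissible $p$ has $h[\bar p]>0$ and $t_i(p)\neq t_j(p)$;
\item for all $i$, either there are admissible $p,q$ with $\bar p=\bar q$, $h[\bar p]>0$, and $t_i(p)\neq t_i(q)$, or the term
\[
s_i=\textstyle\bigcup\{[\bar p]\mid p\text{ admissible},\ \bar p\neq0,\ t_i(p)=1\}
\]
is, in $B$, a member of exactly those $x$ in $\vec x$ with $r_i(x)=1$.
\end{enumerate}

Conditions (E4) and (E5) are \MLS-formulae in $\vec x$. After bounds by $\infty$ are dropped, (E1)--(E3) and the ordering of the unknowns form a conjunction of comparisons among unknowns and heights of terms in $\vec x$. Eliminate the unknowns as usual in a dense order: for each chain leading from one term to another through unknowns, compare its two ends, strictly if some link is strict. This expresses the solvability of (E1)--(E5) by an \MLSR-formula of size $2^{O(n)}$. Let $\theta$ be the disjunction of these formulae over all plans.

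\paragraph{From an extension to a plan.} Let $C\supseteq B$ satisfy $\varphi$. We may assume that $C$ is generated by $\vec x,\vec z$, so that its places are points. Put $\eta_i=h(t_i)$ and $r_i=\pi_C(t_i)$. This determines a plan. Every place $p$ of $C$ satisfies
\[
0<h(p)\le\min(h[\bar p],\eta(p)).
\]
Applying this to a highest place of $[a]$ gives (E1), to a highest place of $t_i$ gives (E2), and to $r_i$ gives (E3). These conditions are trivial when $[a]$ is empty, $t_i$ is empty, or $r_i=0$, respectively.

If $r_i\neq r_j$, then $t_i\neq t_j$ in $C$, and a place separating them witnesses (E4). If the first alternative of (E5) fails, then $t_i$ and $s_i$ agree at every place of $C$. They are then equal in $C$, and the second alternative holds.

\paragraph{From a plan to an extension.} Suppose that (E1)--(E5) hold. Put
\[
h(p)=\min(h[\bar p],\eta(p)).
\]
Take as places of $C$ all nonzero points with $h(p)>0$, let $0$ be its $*$, and let $\rho p=\bar p$. Interpret each variable by the set of places at which it is $1$. By (E1), the map $\rho$ is surjective and satisfies the height condition in \eqref{eq:ext}. By (E2), the height of $t_i$ in $C$ is $\eta_i$.

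Put $\pi_C(t_i)=r_i$. This is unambiguous by (E4). By (P2) and (E3) we have $\eta_i<h(r_i)$; in particular, $r_i$ is a place or $0$. If the value of $t_i$ lies in $B$, then the first alternative of (E5) fails and $t_i=s_i$ in $C$. The second alternative then gives $\rho r_i=\pi_B(t_i)$.

For every other $b\in B$, let $\pi_Cb$ be a highest point over $\pi_Bb$. Send all remaining elements to $0$. Then $C$ is a model of $\TR$ extending $B$, and it satisfies $\varphi$ by (P1).

\paragraph{The case $T=\TA$.} Using \eqref{eq:pos}, rewrite $\varphi$ so that $\prec$ occurs only positively, and apply the construction above. If a finite model $B$ of $\TA$ has a finite extension satisfying $\TR$ and the rewritten formula, Lemma~\ref{lem:ties} turns it into such an extension satisfying $\TA$. The converse is immediate.
\end{proof}

We now apply Fra\"iss\'e's theorem, in the following form \cite[Sections 7.1 and 7.4]{Hod93}. Consider a class of finite structures in a finite signature that is closed under substructures and has joint embedding and amalgamation. Suppose that the size of its members is bounded in terms of their number of generators. Then there is a countable structure $U$ whose finitely generated substructures are, up to isomorphism, the members of the class. Every embedding of a member into $U$ extends to any larger member, and the theory of $U$ is $\aleph_0$-categorical and eliminates quantifiers.

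By Lemma~\ref{lem:amalg}, the finite models of $T$ form such a class; joint embedding is amalgamation over the one-element model. Let $U_T$ be the resulting structure and $T^*$ its theory.

\begin{lemma}\label{lem:generic}
The theory $T^*$ is the model completion of $T$, and it proves $\exists\vec z\,\varphi\leftrightarrow\theta$ for $\varphi,\theta$ as in Lemma~\ref{lem:elim}. Every $\forall\exists$-sentence true in $\V$ or in $\HF$ with rank comparison belongs to $\TR^*$. Every one true in $\HF$ under the Ackermann reading belongs to $\TA^*$.
\end{lemma}
\begin{proof}
The first assertion follows from the properties of $U_T$ just listed. For the others, take a tuple in $U_T$. Embed the substructure it generates into $\V$ or $\HF$, by Lemma~\ref{lem:real} or Corollary~\ref{cor:axioms}. Witnesses chosen there generate a finite extension, which embeds back into $U_T$ over the tuple.
\end{proof}

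\begin{lemma}\label{lem:def}
The theory $T^*$ proves $\ x\prec y\leftrightarrow\exists u\,(x\in u\wedge u\in y)$.
\end{lemma}
\begin{proof}
The implication from right to left follows from (R4). Conversely, let $b\prec c$ in a finite substructure $B$ of $U_T$, and put $r=\pi b$. Add one place $r'$ with $\rho r'=r$, letting $\rho$ fix the old places. Give $r'$ an unused height strictly between $h(b)$ and $\min(h(r),h(c))$.

The element $u=\{r'\}$ does not belong to $B$. Redefine $\pi b=r'$, and let $\pi u$ be a highest place of $c$. Keep $\pi$ on the rest of $B$, and send the other new elements to $*$. We obtain a model of $T$ extending $B$ in which $b\eps u\eps c$. It embeds into $U_T$ over $B$.
\end{proof}

In particular, $x\prec y$ is the interpolant that was missing in Example~\ref{ex:fail}.

Let $\MLS^*$ be the set of sentences of $\TA^*$ in which $\prec$ does not occur. We write $\mathsf{2AEXP}_{\mathrm{pol}}$ for alternating doubly exponential time with polynomially many alternations.

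\begin{lemma}\label{lem:complexity}
The theories $\TR^*$, $\TA^*$, and $\MLS^*$ are $\mathsf{2AEXP}_{\mathrm{pol}}$-complete.
\end{lemma}
\begin{proof}
To evaluate a prenex sentence in $U_T$, maintain the finite model generated by the variables assigned so far. At each quantifier, choose existentially or universally an extension generated by one more element. This is correct by the extension property of $U_T$, and all models involved have at most doubly exponential size.

For hardness, consider a machine that runs on a given input in time $K=2^{2^n}$ with at most $n$ alternations, where $n$ is polynomial in the input length. We use the standard coding of computations by relations (see \cite{Sto76}): quantify a linear order, and then one computation table per alternation. It yields, in polynomial time, a second-order sentence of pure equality that holds in a $K$-element set exactly when the machine accepts. Its relation variables may be given a fixed arity $k$.

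We interpret this sentence without using $\prec$. Take parameters $g_1,\dots,g_n$ and pairwise disjoint $u_1,\dots,u_k$ with union $u$. Let $\mathit{Reg}(a)$ be the formula
\[
\exists a_0\cdots a_n\Big(a_0=u\wedge a_n=a\wedge\bigwedge_{i=1}^n(a_i=a_{i-1}\cap g_i\vee a_i=a_{i-1}\setminus g_i)\Big).
\]
Require that every $a$ satisfying $\mathit{Reg}$ meet every $u_j$. Such parameters exist in $\HF$, hence in $U_T$. The formula
\[
c\subseteq u\ \wedge\ \forall a\,\big(\mathit{Reg}(a)\rightarrow a\subseteq c\vee a\cap c=\varnothing\big)
\]
then has exactly $K$ solutions, which we use as individuals.

Code a tuple $(c_1,\dots,c_k)$ injectively by $(c_1\cap u_1)\cup\dots\cup(c_k\cap u_k)$. Replace each relation variable by a variable $y$, and each of its atoms by membership of the code in $y$. By Lemma~\ref{lem:generic}, any subset of finitely many given elements is cut out by some $y$. So these variables represent all $k$-ary relations on the individuals, and the translation preserves truth.
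\end{proof}

It remains to compare $\MLS^*$ with the theory of \MLS. By Corollary~\ref{cor:axioms}, they have the same universal consequences. Every formula in their signature is equivalent in $\TA^*$ to an \MLSR-formula, in which we may assume by \eqref{eq:pos} that $\prec$ occurs only positively. Lemma~\ref{lem:def} then turns it into an existential formula without $\prec$. So $\MLS^*$ is model complete. It is also $\aleph_0$-categorical, being the theory of a reduct of $U_\TA$. We have proved:

\begin{theorem}\label{thm:main}
The theory of \MLS{} has a model companion, $\MLS^*$. The universal theory of $\V$ in the language \MLSR{} has a model completion, $\TR^*$. Both are complete, $\aleph_0$-categorical, and decidable, and their decision problems are $\mathsf{2AEXP}_{\mathrm{pol}}$-complete.
\end{theorem}

These theories agree with $\V$ on universal and on existential sentences, but not on all sentences. For instance, in their models every nonempty set splits into two nonempty parts.

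\subsection{Interpolation}

\begin{theorem}\label{thm:cover}
Covers exist in \MLSR{} and can be computed in time $2^{O(n^2)}$. For each $k$, there is an \MLS-formula with $O(k)$ symbols whose cover requires $2^k$ distinct atoms.
\end{theorem}
\begin{proof}
Take $\theta$ from Lemma~\ref{lem:elim}, with $T=\TR$. It is a consequence of $\varphi$. Suppose that $\theta\wedge\psi$ holds in a finite model $B_2$, and let $B_0$ be the substructure generated by $\vec x$. Then $B_0$ has an extension $B_1$ satisfying $\varphi$. An amalgam of $B_1$ and $B_2$ satisfies $\varphi\wedge\psi$, and it embeds into $\V$.

For the lower bound, eliminate $z_0,\dots,z_k$ from
\[
z_0=x_0\ \wedge\ \bigwedge_{i=1}^k(z_i=z_{i-1}\cap x_i\vee z_i=z_{i-1}\setminus x_i)\ \wedge\ z_k\in y .
\]
The cover says that one of the $2^k$ regions into which $x_1,\dots,x_k$ divide $x_0$ is a member of $y$. Take a model whose places are these regions and one higher place $y$, with $\pi$ constantly $*$. The cover is false there. Redirecting $\pi$ to $y$ at any one region makes it true, and this affects only membership atoms whose left side denotes that region. So each region needs an atom of its own.
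\end{proof}

Interpolation also survives disjoint combination. A theory has \emph{strong sub-amalgamation} if any two of its models with a common substructure embed over it into a third model, with images meeting exactly in that substructure. This property implies quantifier-free interpolation, and it is inherited by the union of two stably infinite theories with disjoint signatures \cite{BGR12}.

\begin{corollary}
Let $S$ be a stably infinite theory with strong sub-amalgamation whose signature is disjoint from that of \MLSR, such as the theory of uninterpreted functions. Then $\TR\cup S$ has quantifier-free interpolation.
\end{corollary}
\begin{proof}
The theory $\TR$ is stably infinite by Lemma~\ref{lem:real}. Let $B_1,B_2$ be models of $\TR$ over $B_0$. Consider their diagrams together with the inequations $b_1\neq b_2$, for $b_i\in B_i\setminus B_0$. Given a finite part, let $C_0$ be generated by the elements of $B_0$ it mentions, and $C_i$ by the elements of $B_i$ it mentions. The amalgam of $C_1$ and $C_2$ over $C_0$ from Lemma~\ref{lem:amalg} satisfies that part. By compactness, $\TR$ has strong sub-amalgamation.
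\end{proof}

\subsection{Combination over a shared set-theoretic signature}

Call a theory $S\supseteq\TR$ \emph{stably generic} if every quantifier-free formula satisfiable in $S$ is satisfiable in $S\cup\TR^*$. An \emph{arrangement} of $\vec x$ is an \MLSR-formula describing, up to isomorphism, a model of $\TR$ generated by $\vec x$. Up to equivalence there are finitely many arrangements, and they can be listed effectively. Theorem~\ref{thm:main} supplies the model completion that Ghilardi's method \cite{Ghi04} requires.

\begin{theorem}\label{thm:comb}
Let $S_1,S_2$ be stably generic theories whose signatures intersect in that of \MLSR. Let $\varphi_i$ be a quantifier-free formula in the signature of $S_i$. Then $\varphi_1\wedge\varphi_2$ is satisfiable in $S_1\cup S_2$ if and only if, for some arrangement $\Delta$ of the shared variables, each $\varphi_i\wedge\Delta$ is satisfiable in $S_i$. Hence, if quantifier-free satisfiability is decidable for $S_1$ and $S_2$, it is decidable for $S_1\cup S_2$.
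\end{theorem}
\begin{proof}
A model of $\varphi_1\wedge\varphi_2$ determines a suitable arrangement. Conversely, regard the variables as constants. By stable genericity, each $S_i\cup\TR^*\cup\{\varphi_i,\Delta\}$ is consistent. By quantifier elimination, $\TR^*\cup\{\Delta\}$ is complete in the common signature. Robinson's joint consistency theorem then shows that the union is consistent. The last claim follows by the usual purification of mixed formulae.
\end{proof}

For example, let $\chi$ be an \MLSR-formula such that $\forall\vec x\,\exists y\,\chi(\vec x,y)$ holds in $\V$, and add to $\TR$ the axiom $\forall\vec x\,\chi(\vec x,f(\vec x))$. A choice operator, with $x\neq\varnothing\rightarrow f(x)\in x$, is one instance. The resulting theory is stably generic. Given a model of a quantifier-free formula, embed into $U_\TR$ the finite model of $\TR$ generated by the values of its terms. Keep the finitely many relevant values of $f$, and choose the others by Lemma~\ref{lem:generic}.

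The same argument applies to an operator that is monotone for inclusion. Its relevant values $f(a)$ are extended by $f(b)=\bigcup\{f(a)\mid a\subseteq b\}$.

\subsection{Transition systems over pure sets}\label{sec:systems}

A \emph{system} consists of \MLSR-formulae $I(\vec x)$, $\tau(\vec x,\vec x')$, and $F(\vec x)$. A \emph{run} is a finite or infinite sequence of tuples in $\V$ whose first tuple satisfies $I$ and whose consecutive tuples satisfy $\tau$. \emph{Reachability} asks whether some run meets $F$. \emph{Recurrence} asks whether some run meets $F$ infinitely often; non-termination is a special case.

Infinite runs depend on the well-foundedness of $\V$, which $U_\TR$ does not share. We handle this by the thread criterion of size-change termination \cite{BA10}.

Form a finite graph whose vertices are the arrangements of $\vec x$. Its edges are the arrangements of $\vec x,\vec x'$ satisfying $\tau$, each leading from its restriction to $\vec x$ to its restriction to $\vec x'$. Along a path $E_0,E_1,\dots$ of edges, a \emph{node} is a pair $(k,t)$, where $k$ is a time and $t$ is $\varnothing$ or a Venn region of $\vec x$. The edge $E_k$ compares the heights of all nodes at times $k$ and $k+1$. A \emph{descending thread} is an infinite sequence of nodes at consecutive times whose heights never increase and decrease infinitely often.

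\begin{lemma}\label{lem:runs}
A path starting at a vertex that satisfies $I$ is induced by a run if and only if it has no descending thread.
\end{lemma}
\begin{proof}
Necessity holds because ranks are ordinals. For sufficiency, choose rational heights on $E_0,E_1,\dots$ in turn, agreeing on the common vertices. A \emph{walk} is a sequence of nodes along which the time changes by at most one at each step and the height never increases. Write $u\rhd v$ if some walk from $u$ to $v$ decreases the height.

We claim that $\rhd$ is well-founded. Otherwise, there is an infinite walk with infinitely many decreases. It visits each node only finitely often, so its times tend to infinity. Its last visits to the times $k,k+1,\dots$, for $k$ large enough, form a descending thread. This is a contradiction.

Put $o(u)=\sup\{o(v)+1\mid u\rhd v\}$. Nodes at times $k$ and $k+1$ are ordered by $o$ exactly as by their heights, because two such nodes of equal height have the same $\rhd$-successors.

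Now replace each height $\eta$ of $E_k$ by the ordinal $\omega\cdot o(u)+j$. Here $u$ is a highest node of $E_k$ with $h(u)\le\eta$, and $j$ is the number of heights of $E_k$ in the interval $(h(u),\eta]$. This gives ordinal height functions on the edges that agree on the common vertices.

Amalgamate the edges one after another by Lemma~\ref{lem:amalg}. The union of the resulting chain is a model of $\TR$ with ordinal heights. By Lemma~\ref{lem:real} it embeds into $\V$, which yields the run.
\end{proof}

\begin{theorem}\label{thm:systems}
Reachability and recurrence are 2-EXPSPACE-complete, both for \MLSR{} systems and for \MLS{} systems. If $F$ is unreachable, then some \MLSR-formula is an inductive invariant that excludes $F$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:runs}, every finite path from a vertex satisfying $I$ is induced by a run. So reachability reduces to reachability in the graph, and the disjunction of the reachable vertices is the required invariant. Vertices and edges have doubly exponential size.

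The paths with a descending thread are recognized by a B\"uchi automaton with exponentially many states, which guesses the thread. A B\"uchi automaton with $s$ states has a complement whose states have size polynomial in $s$ and whose transitions can be checked in polynomial time \cite{KV01}. To decide recurrence, search the product of the graph with this complement, on the fly, for a reachable cycle that meets both $F$ and an accepting state. Both upper bounds follow by Savitch's theorem.

For hardness, we simulate a deterministic machine with $2^{2^n}$ tape cells by an \MLS{} system of polynomial size. Control bits are variables tested for emptiness. Unchanging variables $u,g_1,\dots,g_n$ divide $u$ into $2^n$ regions. Using $n$ control bits and auxiliary variables $a_0,\dots,a_n$, as in the formula $\mathit{Reg}$, the system can sweep through these regions. It first checks that all of them are nonempty.

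An \emph{address} is a union of regions, read as a binary numeral with $2^n$ digits. One sweep increments an address. A configuration is stored in a fixed number of variables $y_j$: the truth values of $c\in y_j$ encode the cell at address $c$, including head and state information.

To initialize the tape or perform a step, the system guesses new values for these variables. It then runs through all addresses, checking each new cell against the input or against the three relevant old cells. The formula $F$ holds once an accepting state has been found. Every run that passes the checks follows the computation. Conversely, every configuration is represented by taking the $y_j$ to be suitable sets of addresses. So $F$ is reachable exactly when the machine accepts. Letting the system idle after acceptance gives hardness of recurrence.
\end{proof}

\subsection{Homogeneous cardinality constraints}

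The method also tolerates some arithmetic. Over $\HF$, extend \MLSR{} by the atoms
\[
k_1|t_1|+\dots+k_m|t_m|>0\qquad(k_1,\dots,k_m\in\mathbb Z),
\]
which have no constant term.

\begin{theorem}\label{thm:card}
Over $\HF$, this language has decidable satisfiability and computable covers. Hence its universal theory has a decidable model completion.
\end{theorem}
\begin{proof}
Give the places of a finite model $B$ positive rational weights $w(q)$, and read $|t|$ as the total weight of $t$. Every weighted model is realized in $\HF$ up to a common factor. Choose $K$ so that all the numbers $Kw(q)$ are integers exceeding $2|B|$. In Lemma~\ref{lem:real}, take $\nu$ large, and add to each place $q$ further distinct sets of rank $\nu+2h(q)$ until it has $Kw(q)$ members. Scaling does not affect the new atoms. So satisfiability reduces to finitely many problems of linear rational arithmetic.

Lemma~\ref{lem:amalg} extends to weighted models. A pair $(p,q)$ over a place $r$ of $B_0$ receives the weight $w(p)w(q)/w(r)$. A pair of two places over $*$ receives a sufficiently small positive weight. The pairs $(p,*)$ and $(*,q)$ receive what remains of $w(p)$ and $w(q)$.

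To compute a cover of $\exists\vec z\,\varphi$, consider each arrangement of $\vec x,\vec z$. The positive weights that make $\varphi$ true are described by homogeneous linear constraints. Project them onto the weights of the regions of $\vec x$ by Fourier-Motzkin elimination, and conjoin the induced arrangement of $\vec x$. The disjunction of the results is a cover, by the argument of Theorem~\ref{thm:cover}. Repeated use of covers reduces every sentence of the completion to a quantifier-free one.
\end{proof}

\section{Extensions of \MLS{} with no decidable model companion}\label{sec:limits}

Let $L$ be a quantifier-free language extending \MLS{} and interpreted in $\V$. Call a first-order theory $S$ \emph{faithful} to $L$ if its signature contains that of $L$, and an $L$-formula is satisfiable in $S$ exactly when it is satisfiable in $\V$. A model companion of the universal theory of $L$, or of any extension of $L$, is faithful to $L$.

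In \cite[Lemma 3.1]{CDM21}, convexity is refuted by a formula that bounds the cardinality of a set. The following criterion uses a family of such bounds.

\begin{lemma}\label{lem:undec}
Suppose that there is an $L$-formula $\gamma(w,\vec z,\vec p)$ with the following property. For arbitrarily large $k$, some satisfiable $L$-formula $\chi_k$, in which $w$ and $\vec z$ do not occur, implies
\begin{enumerate}[label=-]
\item that $w_1,\dots,w_k$ are pairwise distinct and that $\gamma(w_i,\vec z_i,\vec p)$ holds for each $i$;
\item that $\gamma(w,\vec z,\vec p)\rightarrow\bigvee_{i=1}^kw=w_i$.
\end{enumerate}
Then every theory faithful to $L$ is undecidable.
\end{lemma}
\begin{proof}
Let $S$ be faithful to $L$. In any model of $S$, parameters $\vec p,d,e$ define a graph. Its vertices are the $w\in d$ satisfying $\exists\vec z\,\gamma$, and distinct vertices $w,w'$ are adjacent when $w\sd w'\in e$.

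We show that every finite graph $H$ arises in this way. Take $k$ large, and take an assignment in $\V$ satisfying $\chi_k$. Choose one of the $w_i$ for each vertex of $H$, each time avoiding all sets $a\sd b\sd c$ with $a,b,c$ chosen earlier and not necessarily distinct. The chosen sets are distinct, and distinct unordered pairs of them have distinct symmetric differences.

Let $d$ consist of the chosen sets, and let $e$ consist of the differences that correspond to edges of $H$. Conjoin to $\chi_k$ the literals recording which $w_i$ belong to $d$ and which $w_i\sd w_j$ belong to $e$. The result is satisfiable in a model of $S$. The implications in the hypothesis also hold there, by faithfulness. So the graph defined in that model is $H$.

For a sentence $\alpha$ about graphs, let $\alpha^\circ$ say that every nonempty graph defined as above satisfies $\alpha$. If $\alpha$ holds in all graphs, then $S$ proves $\alpha^\circ$. If $\alpha$ fails in some finite graph, then $S$ does not prove $\alpha^\circ$. These two classes of sentences are recursively inseparable \cite{Lav63}, so $S$ is undecidable.
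\end{proof}

We now apply the lemma to each operator. For the first five, $\gamma$ is $w\in p$, and $\chi_k$ includes the statement that $w_1,\dots,w_k$ are distinct members of $p$. It remains to force $|p|\le k$.

\medskip
For the \emph{singleton}, use $p=\{w_1\}\cup\dots\cup\{w_k\}$.

\medskip
For the \emph{powerset}, use $p=\Pow^n(\varnothing)$. This is the $n$th level $\V_n$ of the von Neumann hierarchy, and we take $k=|\V_n|$.

\medskip
For the \emph{general union}, use $\bigcup^np=\varnothing$. This is equivalent to $p\subseteq\V_n$, and again we take $k=|\V_n|$.

\medskip
For the \emph{unordered product} $a\otimes b=\{\{x,y\}\mid x\in a,\ y\in b\}$, use $p=s_1\cup\dots\cup s_n$ with $s_i\in a\otimes b$. Each $s_i$ has at most two members, and we take $k=2n$.

\medskip
For the \emph{Cartesian product}, with Kuratowski pairs, do the same with the conditions $s_i\in q_i\wedge q_i\in a\times b$.

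\medskip
For the \emph{general intersection} we use well-foundedness instead. Let $\gamma(w,z,u,x)$ be
\[
z\neq\varnothing\ \wedge\ z\subseteq x\ \wedge\ w=u\cap\textstyle\bigcap z .
\]
Let $\chi_k$ say that $u$ is the disjoint union of nonempty sets $u_1,\dots,u_k$, that $x$ is the union of nonempty sets $z_1,\dots,z_k$, and that
\[
w_i=u_1\cup\dots\cup u_i,\qquad w_i\subseteq\textstyle\bigcap z_i,\qquad z_i\in\bigcap u_j\quad(i<j).
\]
This formula is satisfied by putting, recursively, $u_j=\{\{z_1,\dots,z_{j-1}\}\}$ and $z_j=\{w_j\}$.

In any assignment satisfying $\chi_k$, let $b\in z_i$ and $a\in u_j$ with $i<j$. Then $b\in z_i\in a$, so $a\notin b$. Thus $b\cap u=w_i$ for every $b\in z_i$. For nonempty $z\subseteq x$, it follows that $u\cap\bigcap z=w_i$, where $i$ is least such that $z$ meets $z_i$. So the hypotheses of Lemma~\ref{lem:undec} hold.

\medskip
Finally, suppose that a universal theory has computable covers and decidable quantifier-free satisfiability. Then it has a model completion with effective quantifier elimination \cite{CGGMR21}, and this completion is decidable. If the theory is faithful to $L$, so is its completion. Altogether, we obtain:

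\begin{theorem}\label{thm:limits}
Let $L$ extend \MLS{} by at least one of singleton, powerset, general union, general intersection, Cartesian product, and unordered Cartesian product, and by any further symbols. Then every theory faithful to $L$ is undecidable. In particular, the universal theory of $L$ has no decidable model companion, and $L$ cannot have both decidable satisfiability and computable covers.
\end{theorem}

The same conclusion holds for the predicate $|s|=1$, since $w\in s\wedge|s|=1$ defines the singleton. The proof of Lemma~\ref{lem:undec} works unchanged over $\HF$, so constant terms cannot be allowed in Theorem~\ref{thm:card}.

\section{Conclusions}\label{sec:concl}

We have shown that \MLS{} has a decidable model companion, and that rank comparison suffices to give it uniform interpolants. This provides a combination method for stably generic theories that share membership, rank comparison, and the Boolean operators. It also decides reachability and recurrence for systems specified in that language. Each of the six non-Boolean operators we examined excludes a decidable model companion.

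Several questions remain. Theorem~\ref{thm:limits} concerns covers, and it leaves room for ordinary interpolation in decidable extensions of the larger fragments. Theorem~\ref{thm:systems} treats infinite runs in $\V$; we have not settled recurrence when all values must be hereditarily finite. Lastly, the arrangements in Theorem~\ref{thm:comb} have doubly exponential size. It would be useful to know for which convex theories they can be replaced by the propagation of polynomially many literals.

\end{document}
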